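# Nonemptiness and boundedness of solution sets of set-valued vector equilibrium problems via scalarization with periodic weights, and approximation results

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study generalized weak vector equilibrium problems with cone-convex data on a weakly locally compact convex set in a Banach space. We assume a transfer continuity condition, and that the solutions of each scalarized problem also solve its dual. Both assumptions hold under scalar pseudomonotonicity and the usual semicontinuity hypotheses.

Known scalarization criteria test every constant weight in a base of the dual cone. We let the weight depend periodically on a seminorm of the unknown. Any family of such weights covering the base characterizes nonemptiness and boundedness of the solution set, and covering is necessary when the image space is a separable Banach space. If the base is weak\* metrizable, one linear scalarization, independent of the objective mapping, decides nonemptiness and boundedness separately. As an application, for such a base, $n+1$ linear scalarizations approximate the whole solution set of a problem in $\mathbb R^n$ within any prescribed Hausdorff distance.

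**Keywords:** Equilibrium problem, Linear scalarization, Pseudomonotone mappings, Space-filling curve, Hausdorff approximation

## Background

Let $K$ be a nonempty closed convex subset of a real Banach space $X$. Let $Y\ne\{0\}$ be a real normed space, ordered by a closed convex pointed cone $C$ with $\operatorname{int}C\neq\emptyset$. For $F:K\times K\to2^Y\setminus\{\emptyset\}$, we look for $\bar x\in K$ with

$$F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset\quad\forall y\in K.\tag{GWVEP}$$

The dual problem asks for $\bar x\in K$ with

$$F(y,\bar x)\cap\operatorname{int}C=\emptyset\quad\forall y\in K.\tag{DGWVEP}$$

Their solution sets are denoted by $S^P_W$ and $S^D_W$.

Recession criteria for $S^P_W$ to be nonempty and bounded were developed by Flores-Bazán and Flores-Bazán (2003), Ansari and Flores-Bazán (2006) and Zhong et al. (2011). For vector variational inequalities, Huang et al. (2014) and Fan et al. (2015) gave criteria in terms of linear scalarizations. Hieu (2018) used scalarization to study unbounded components of monotone problems.

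The closest result is due to Preechasilp and Wangkeeree (2016, Theorems 3 and 4). They assume that $X$ is reflexive, the barrier cone of $K$ has nonempty interior, the dual cone has a compact base, and all scalarizations are pseudomonotone. Under convexity and semicontinuity hypotheses, they conclude that $S^P_W$ is nonempty and bounded exactly when every scalarized problem has a nonempty bounded solution set.

This test involves a continuum of scalar problems, and Theorem 5 below shows that no constant weight can be left out. Our aim is to show that the continuum can nevertheless be replaced by **one** linearly scalarized problem, if the weight varies with the unknown.

For example, let $A_1,A_2$ be continuous monotone maps on a closed convex set $K\subseteq\mathbb R^n$. Their weak vector variational inequality is solvable exactly when the ordinary variational inequality on $K$ for

$$A(x)=\cos^2\|x\|\;A_1(x)+\sin^2\|x\|\;A_2(x)\tag{1}$$

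is solvable. Moreover, one solution set is bounded exactly when the other is. Nonlinear scalarization (Gerth and Weidner 1990) also produces a single problem, but it does not preserve linearity in $F$.

Our main result, Theorem 4, has the constant-weight criterion and the one-problem criterion as its two extreme cases. It also relaxes the assumptions on the spaces, the constraint set and monotonicity.

The tools are classical: the Leray–Schauder alternative (Granas and Dugundji 2003), transfer continuity (Tian 1992), the Hahn–Mazurkiewicz theorem, and the shifted grids of Kolmogorov (1957) and Ostrand (1965). Weights oscillating with the iteration number occur in a heuristic of Jin et al. (2001). We know of no earlier characterization by weights oscillating with the unknown.

The "Preliminaries" section contains the assumptions and auxiliary lemmas. The next section proves the characterizations and their sharpness. The "Approximation analysis" section gives the application.

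## Preliminaries

Fix $e\in\operatorname{int}C$, let $C^*$ be the dual cone, and put

$$C^{*0}=\{\xi\in C^*:\xi(e)=1\}.$$

This base is nonempty, convex and weak\* compact, and its elements are positive on $\operatorname{int}C$. **Unless stated otherwise, $K$ carries the weak topology and $C^{*0}$ the weak\* topology.** For $\xi\in C^{*0}$, let

$$f_\xi(x,y)=\inf_{z\in F(x,y)}\xi(z),\qquad g_\xi(x,y)=\sup_{z\in F(x,y)}\xi(z),$$

$$S^P_\xi=\{x\in K:f_\xi(x,y)\ge0\ \ \forall y\in K\},\qquad S^D_\xi=\{x\in K:g_\xi(y,x)\le0\ \ \forall y\in K\}.$$

**Assumption 1**

- (A1) There is a bounded linear map $L:X\to\mathbb R^n$ such that, with $p(x)=|Lx|$, every set $K_r=\{x\in K:p(x)\le r\}$ is compact. Here $|\cdot|$ is the Euclidean norm.
- (A2) $F(x,x)=\{0\}$ for all $x\in K$.
- (A3) $F(x,\cdot)$ is $C$-convex. That is, for $t\in[0,1]$ and $y_t=ty+(1-t)y'$,
$$tF(x,y)+(1-t)F(x,y')\subseteq F(x,y_t)+C,$$
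$$F(x,y_t)\subseteq tF(x,y)+(1-t)F(x,y')-C.$$
- (A4) If $x\in K\setminus S^P_\xi$, there is $y\in K$ such that $f_\eta(u,y)<0$ for all $(\eta,u)$ in a neighborhood of $(\xi,x)$ in $C^{*0}\times K$.

Condition (A1) is weak local compactness of $K$. Indeed, a weak neighborhood is given by finitely many functionals, and by convexity every $K_r$ lies in a dilate of such a neighborhood.

Assumption 1 contains no monotonicity. We shall use two further conditions where indicated.

- (M) $S^P_\xi\subseteq S^D_\xi$ for every $\xi\in C^{*0}$.
- (U) For all $y\in K$ and $z\in Y$, the set $\{x\in K:F(x,y)\cap(z-\operatorname{int}C)\ne\emptyset\}$ is open in $K$.

Condition (M) is the scalarized form of the assumption of Solodov and Svaiter (1999). Condition (U) holds, for instance, when $\dim X<\infty$ and $F$ is single-valued and continuous.

The usual pseudomonotone setting is the following.

**Assumption 2** Conditions (A1)–(A3) hold, and for all $\xi\in C^{*0}$, $x,y\in K$ and $z\in Y$:

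- (P1) $f_\xi(x,y)\ge0$ implies $g_\xi(y,x)\le0$;
- (P2) $\{u\in[x,y]:f_\xi(u,y)\ge0\}$ is closed;
- (P3) $\{u\in K:F(y,u)\cap(z+\operatorname{int}C)=\emptyset\}$ is weakly sequentially closed.

Weak lower semicontinuity of $F(y,\cdot)$ implies (P3).

*Remark 1* Preechasilp and Wangkeeree state their condition $(F_3)$ for the vector problem and then use it for every scalarization, which is (P2). Their theorem has to be read with (P2), as the following example shows.

Let $K=[-3,3]$, $C=\mathbb R^2_+$, let $H$ be the indicator function of $(0,\infty)$, and put
$$F(x,y)=(y-x)\big(x+H(x)+2,\ x+H(x)-2\big).$$
Both components are monotone, the sets $\{x:F(x,y)\notin-\operatorname{int}C\}$ are closed, and $S^P_W=[-2,1]$. Yet $S^P_\xi=\emptyset$ for $\xi=(3/8,5/8)$.

**Lemma 1**

(i) *Condition (A1) holds if $X=\mathbb R^n$, with $L$ the identity. It also holds, with $n=1$, if $X$ is reflexive and the barrier cone of $K$ has nonempty interior.*

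(ii) *Under (A1), a subset of $K$ is bounded if and only if $p$ is bounded on it. Every unbounded closed convex $E\subseteq K$ has a recession direction $d$ with $p(d)=1$.*

*Proof* (i) The first claim is clear. For the second, let $L$ be an interior point of the barrier cone. Given $\psi\in X^*$, the functional $L+\delta\psi$ is bounded above on $K$ for small $\delta>0$. Hence $\psi$ is bounded above on $K_r$. Thus $K_r$ is bounded, closed and convex, and therefore weakly compact.

(ii) The first claim holds because weakly compact sets are bounded. For $a\in E$ and $t\ge1$, the sets $\{d:p(d)=1,\ a+td\in E\}$ are nonempty and weakly compact, and they decrease with $t$. Take $d$ in their intersection. □

**Lemma 2** *Assume (A2) and (A3).*

(i) *The sets $\{y:f_\xi(x,y)<0\}$ and $\{y:F(x,y)\cap(-\operatorname{int}C)\ne\emptyset\}$ are convex and do not contain $x$. The sets $\{x:g_\xi(y,x)\le0\}$ and $S^D_\xi$ are convex.*

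(ii) *Let $x=(1-\alpha)v+\alpha a$ with $v,a\in K$ and $0<\alpha<1$. If $f_\xi(x,v)<0$, then $g_\xi(x,a)>0$. If $F(x,v)$ meets $-\operatorname{int}C$, then $F(x,a)\subseteq\operatorname{int}C$.*

(iii) $S^P_W=\bigcup_{\xi\in C^{*0}}S^P_\xi$.

(iv) *If (A4) holds, then $\{(\xi,x):x\in S^P_\xi\}$ is closed in $C^{*0}\times K$, and $S^D_\xi\subseteq S^P_\xi$.*

*Proof* Part (i) is immediate from (A2) and (A3). Part (ii) follows from
$$(1-\alpha)F(x,v)+\alpha F(x,a)\subseteq F(x,x)+C=C.$$

Part (iii) is the standard separation argument. If $x\in S^P_W$, the convex set $F(x,K)+C$ misses $-\operatorname{int}C$. A separating functional, normalized at $e$, belongs to $C^{*0}$ and is nonnegative on $F(x,K)$. The reverse inclusion is clear.

In (iv), closedness follows directly from (A4). If $a\in K\setminus S^P_\xi$, then (A4) gives $y$ with $f_\xi(u,y)<0$ for all $u$ near $a$. Choose such a $u$ in the open segment between $y$ and $a$. By (ii), $g_\xi(u,a)>0$, so $a\notin S^D_\xi$. □

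**Lemma 3** *Condition (U) implies (A4). Assumption 2 implies (A4) and (M).*

*Proof* Assume (U), and let $z\in F(x,y)$ with $\xi(z)<0$. Choose $\delta>0$ so that $z_0=z+\delta e$ satisfies $\xi(z_0)<0$. Then $f_\eta(u,y)<0$ whenever $\eta(z_0)<0$ and $F(u,y)$ meets $z_0-\operatorname{int}C$. These conditions define a neighborhood of $(\xi,x)$, which proves (A4).

Now let Assumption 2 hold. Condition (M) follows from (P1). By the Eberlein–Šmulian theorem, the set in (P3) meets every $K_r$ in a compact set. It is therefore closed in $K$, because the open sets $\{p<r\}$ cover $K$. The argument of the first paragraph, with the signs reversed, now gives

$$g_\xi(y,x)>0\ \Longrightarrow\ g_\eta(y,u)>0\ \text{ for all }(\eta,u)\text{ near }(\xi,x).\tag{2}$$

If $a\in S^D_\xi$ and $y\in K$, Lemma 2(ii) gives $f_\xi(u,y)\ge0$ on the open segment between $a$ and $y$. By (P2), $a\in S^P_\xi$. Consequently, if $x\notin S^P_\xi$, then $g_\xi(y,x)>0$ for some $y$. Now (2) and (P1) give (A4). □

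A polytope means the convex hull of finitely many points. The weak and norm topologies agree on it.

**Lemma 4** *Let $U\subseteq K$ be compact, and let $N(x)\subseteq K$ be convex for $x\in U$. Suppose that each point of $U$ has a neighborhood in $U$ on which the sets $N(\cdot)$ have a common element. Then there is a continuous map $v$ from $U$ into a polytope in $K$ with $v(x)\in N(x)$ for all $x\in U$.*

*Proof* Take a finite subcover, with common elements $y_i$, and a subordinate partition of unity $\psi_i$. Put $v=\sum_i\psi_iy_i$. □

For compact $D\subseteq\mathbb R^n$, write $K(D)=\{x\in K:Lx\in D\}$. This set is compact under (A1). The next lemma is a form of the Leray–Schauder alternative.

**Lemma 5** *Assume (A1). Let $D\subseteq\mathbb R^n$ be compact and let $a\in K$ satisfy $La\in\operatorname{int}D$. Let $v$ be a continuous map without fixed points from $K(D)$ into a polytope $Q\subseteq K$. Then there are $x\in K(D)$ and $\alpha\in(0,1)$ with*
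$$Lx\in\partial D,\qquad x=(1-\alpha)v(x)+\alpha a.$$

*Proof* We may assume $a\in Q$. Consider the compact sets
$$Z=\{x\in Q\cap K(D):x\in[v(x),a]\},\qquad Z'=\{x\in Q:Lx\notin\operatorname{int}D\}.$$
Suppose that they are disjoint. Choose a continuous $\mu:Q\to[0,1]$ equal to $1$ on $Z$ and to $0$ on $Z'$. Put $h=\mu v+(1-\mu)a$ on $Q\cap K(D)$ and $h=a$ on $Z'$.

Then $h:Q\to Q$ is continuous and has a fixed point $x$ by Brouwer's theorem. Since $a\notin Z'$, we have $x\notin Z'$. Hence $x\in Z$, so $\mu(x)=1$ and $x=v(x)$, a contradiction.

Thus some $x$ lies in $Z\cap Z'$. It satisfies $Lx\in\partial D$, $x\ne a$ and $x\ne v(x)$. □

## Characterization of nonemptiness and boundedness of the solution set

**Definition 1** A *weight* is a continuous map $w:K\to C^{*0}$. Its scalarized problem has the solution set
$$S_w=\{x\in K:f_{w(x)}(x,y)\ge0\ \ \forall y\in K\}.$$
A *loop* is a continuous periodic map $\gamma:\mathbb R\to C^{*0}$, possibly constant. We write $S_\gamma$ for the solution set of the weight $\gamma\circ p$.

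By Lemma 2(iii), $S_w\subseteq S^P_W$. A constant loop with value $\xi$ gives $S^P_\xi$. For $r>0$, we put
$$\Sigma_r=\{x\in K:r\le p(x)\le r+1\},\qquad\theta_r(x)=\min\{1,\max\{0,p(x)-r\}\}.$$

We begin with a localization result. The set $D$ in it need not be convex, and the weight is arbitrary in the interior of $D$.

**Theorem 1** *Let Assumption 1 hold. Let $D\subseteq\mathbb R^n$ be compact, and let $a\in S^D_\xi\cap K(D)$. If a weight $w$ satisfies $w(x)=\xi$ whenever $Lx\in\partial D$, then $S_w\cap K(D)\ne\emptyset$.*

*Proof* If $La\in\partial D$, then $w(a)=\xi$, and $a\in S_w$ by Lemma 2(iv).

Let $La\in\operatorname{int}D$, and suppose that $S_w$ misses $K(D)$. By (A4), continuity of $w$ and Lemma 2(i), Lemma 4 applies to
$$N(x)=\{y\in K:f_{w(x)}(x,y)<0\},\qquad x\in K(D).$$
The resulting map $v$ has no fixed point, since $x\notin N(x)$. Lemma 5 gives $x=(1-\alpha)v(x)+\alpha a$ with $0<\alpha<1$ and $Lx\in\partial D$. Then $w(x)=\xi$, so $f_\xi(x,v(x))<0$. By Lemma 2(ii), $g_\xi(x,a)>0$. This contradicts $a\in S^D_\xi$. □

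If all weights are admitted, one dual solution can take the place of monotonicity.

**Theorem 2** *Let Assumption 1 hold, together with one of the following conditions:*

(a) *$S^D_{\xi_0}\ne\emptyset$ for some $\xi_0\in C^{*0}$;*

(b) *(U) holds and $S^D_W\neq\emptyset$.*

*Then $S^P_W$ is nonempty and bounded if and only if $S_w$ is nonempty and bounded for every weight $w$.*

*Proof* Suppose that every $S_w$ is nonempty and bounded. Then $S^P_W\ne\emptyset$. If it were unbounded, there would be $x_k\in S^P_{\xi_k}$ with $p(x_k)$ strictly increasing to infinity. Choose a continuous piecewise affine $\beta:\mathbb R\to C^{*0}$ with $\beta(p(x_k))=\xi_k$. Then $S_{\beta\circ p}$ contains every $x_k$, a contradiction.

Conversely, let $S^P_W$ be bounded and let $w$ be a weight. Then $S_w$ is bounded, and it remains to show that it is nonempty. Let $a$ be a dual solution as in (a) or (b), and choose $r>\sup p(S^P_W\cup\{a\})$. Let $D$ be the closed ball of radius $r+1$ about the origin.

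In case (a), apply Theorem 1 to $\tilde w=(1-\theta_r)w+\theta_r\xi_0$. We obtain $x\in S_{\tilde w}\subseteq S^P_W$. Thus $p(x)<r$, so $\tilde w(x)=w(x)$ and $x\in S_w$.

In case (b), suppose that $S_w=\emptyset$. As in Theorem 1, Lemma 4 gives $v_1$ on $K_{r+1}$ with $f_{w(x)}(x,v_1(x))<0$. Since $\Sigma_r$ misses $S^P_W$, condition (U) and Lemma 4 give $v_2$ on $\Sigma_r$ such that $F(x,v_2(x))$ meets $-\operatorname{int}C$. Define
$$v=v_1\ \text{ on }K_r,\qquad v=(1-\theta_r)v_1+\theta_rv_2\ \text{ on }\Sigma_r.$$
By Lemma 2(i), $f_{w(x)}(x,v(x))<0$, so $v$ has no fixed point. Lemma 5 gives $x=(1-\alpha)v_2(x)+\alpha a$ with $p(x)=r+1$ and $0<\alpha<1$. By Lemma 2(ii), $F(x,a)\subseteq\operatorname{int}C$. This contradicts $a\in S^D_W$. □

Constant weights do not suffice in this generality.

*Example 1* Let $K=[0,\infty)$, $C=\mathbb R^2_+$, $e=(1,1)$ and $F(x,y)=x(y-x)(x,-1)$. Assumption 1, (a) and (b) hold, and $S^P_W=K$. For $\xi=(t,1-t)$, however, $S^P_\xi=\{0,(1-t)/t\}$ if $t>0$, and $S^P_\xi=\{0\}$ if $t=0$.

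We now add (M). By Lemma 2, $S^P_\xi=S^D_\xi$, and this set is convex.

**Lemma 6** *Let Assumption 1 and (M) hold. If $S^P_\xi$ is nonempty and bounded, there are $r>0$ and a neighborhood $V$ of $\xi$ such that $\emptyset\ne S^P_\eta\subseteq K_r$ for all $\eta\in V$.*

*Proof* Choose $r>\sup p(S^P_\xi)$. By Lemma 2(iv) and compactness of $\Sigma_r$, there is a convex neighborhood $V$ of $\xi$ in $C^{*0}$ such that $S^P_\eta\cap\Sigma_r=\emptyset$ for all $\eta\in V$.

Fix $\eta\in V$. The weight $w=(1-\theta_r)\eta+\theta_r\xi$ takes its values in $V$, so $S_w$ misses $\Sigma_r$. Theorem 1 gives $x\in S_w\cap K_{r+1}$. Hence $p(x)<r$ and $x\in S^P_\eta$. The convex set $S^P_\eta$ contains $x$ and misses $\Sigma_r$, so it lies in $K_r$. □

The next theorem shows that a loop detects the solutions of every constant weight that it visits.

**Theorem 3** *Let Assumption 1 and (M) hold. Let $\gamma$ be a loop with period $\tau>0$ and range $T$, and put $S_T=\bigcup_{\xi\in T}S^P_\xi$. Then $S_\gamma\subseteq S_T$, and for every $a\in S_T$ there is $x\in S_\gamma$ with*
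$$|p(x)-p(a)|\le\tau.$$
*In particular, $S_\gamma$ is nonempty exactly when $S_T$ is nonempty, and bounded exactly when $S_T$ is bounded.*

*Proof* The inclusion is clear. Let $a\in S^P_\xi=S^D_\xi$ with $\xi\in T$. By periodicity, there is $s\in\mathbb R$ with
$$\gamma(s)=\gamma(s+\tau)=\xi,\qquad s\le p(a)<s+\tau.$$
Put $D=\{u\in\mathbb R^n:s\le|u|\le s+\tau\}$. If $Lx\in\partial D$, then $p(x)\in\{s,s+\tau\}$, so $\gamma(p(x))=\xi$. Theorem 1 gives $x\in S_\gamma\cap K(D)$, as required. The last assertion follows from Lemma 1(ii). □

We can now prove the main result.

**Theorem 4** *Let Assumption 1 and (M) hold. Let $\Gamma$ be any family of loops whose ranges cover $C^{*0}$. The following are equivalent:*

(i) *$S^P_W$ is nonempty and bounded;*

(ii) *$S_\gamma$ is nonempty and bounded for every $\gamma\in\Gamma$;*

(iii) *$S^P_\xi$ is nonempty and bounded for every $\xi\in C^{*0}$.*

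*Suppose in addition that $C^{*0}$ is metrizable, as it is when $Y$ is separable or $C^{*0}$ is norm compact. Then there is a loop $\gamma$ onto $C^{*0}$, depending only on $C^{*0}$. For every such loop,*
$$S^P_W\ne\emptyset\iff S_\gamma\ne\emptyset,\qquad S^P_W\text{ is bounded}\iff S_\gamma\text{ is bounded}.\tag{3}$$

*Proof* (i)⇒(ii). By Lemma 2(iii) and (M), some $S^D_{\xi_0}$ is nonempty. Apply Theorem 2(a).

(ii)⇒(iii). Let $\gamma\in\Gamma$ have range $T$, which is compact and connected. By Theorem 3, $\emptyset\ne S_T\subseteq K_r$ for some $r$. Consider the nonempty set
$$T_0=\{\xi\in T:S^P_\xi\ne\emptyset\}.$$
It is the projection of $\{(\xi,x)\in T\times K_r:x\in S^P_\xi\}$, which is compact by Lemma 2(iv). Hence $T_0$ is closed. It is open in $T$ by Lemma 6. Therefore $T_0=T$, and $S^P_\xi$ is nonempty and bounded for all $\xi\in T$. These ranges cover $C^{*0}$.

(iii)⇒(i). Finitely many of the neighborhoods in Lemma 6 cover $C^{*0}$. Apply Lemma 2(iii).

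Finally, a metrizable $C^{*0}$ is a compact, connected and locally connected metric space, because it is a compact convex subset of a locally convex space. By the Hahn–Mazurkiewicz theorem, it is a continuous image of $[0,1]$. Traversing this path back and forth gives a loop onto $C^{*0}$. For any such loop $S_T=S^P_W$, so (3) follows from Theorem 3. □

For $C=\mathbb R^2_+$, the loop $\gamma(s)=(\cos^2s,\sin^2s)$ gives the statement about (1).

In the pseudomonotone case we also recover the recession criterion. Write $E_\infty$ for the recession cone of a nonempty closed convex set $E$, and let
$$R^\xi_1=\{d\in K_\infty:g_\xi(y,y+td)\le0\ \ \forall y\in K,\ t>0\}.$$

**Corollary 1** *Under Assumption 2, Theorem 4 holds, and (i)–(iii) are also equivalent to $\bigcup_{\xi\in C^{*0}}R^\xi_1=\{0\}$.*

*Proof* By Lemma 3, Theorem 4 applies. It suffices to show, for fixed $\xi$, that $S^D_\xi$ is nonempty and bounded if and only if $R^\xi_1=\{0\}$.

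The set $G(y)=\{x\in K:g_\xi(y,x)\le0\}$ is convex, is closed by (2), and contains $y$. Thus
$$S^D_\xi=\bigcap_{y\in K}G(y),\qquad R^\xi_1=\bigcap_{y\in K}G(y)_\infty.$$
If $S^D_\xi\ne\emptyset$, its recession cone is therefore $R^\xi_1$, and the claim follows from Lemma 1(ii). It remains to show that $R^\xi_1=\{0\}$ implies $S^D_\xi\neq\emptyset$.

If $x\in\operatorname{conv}\{y_1,\dots,y_k\}$ lay in no $G(y_i)$, then (P1) would give $f_\xi(x,y_i)<0$ for all $i$. This contradicts Lemma 2(i). By the KKM lemma, the sets $G(y)$ have the finite intersection property.

The set $\{d\in K_\infty:p(d)=1\}$ is weakly compact and misses $R^\xi_1$. Hence it misses $\bigcap_{i=1}^kG(y_i)_\infty$ for some $y_1,\dots,y_k$. By Lemma 1(ii), $\bigcap_{i=1}^kG(y_i)$ is bounded, and so it is compact. The finite intersection property now gives $S^D_\xi\ne\emptyset$. □

*Remark 2* Taking $\Gamma$ to be the constant loops recovers Theorems 3 and 4 of Preechasilp and Wangkeeree (2016), read as in Remark 1. The improvements are as follows.

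1. When the base is norm compact, one scalar problem replaces the whole family. It also decides nonemptiness and boundedness separately.
2. Pseudomonotonicity is replaced by (M), which concerns only solutions, together with (A4).
3. The equivalence of (i)–(iii) needs no norm compactness of the base.
4. Reflexivity and the barrier cone condition are replaced by (A1), which allows $K$ to contain lines.

The covering condition in Theorem 4 is exact.

**Theorem 5** *Let $Y$ be a separable Banach space, and let $\Gamma$ be a family of loops whose ranges do not cover $C^{*0}$. Then there is a problem satisfying Assumption 2, with $F$ single-valued and $F(x,y)+F(y,x)=0$, such that every $S_\gamma$, $\gamma\in\Gamma$, is nonempty and bounded, but $S^P_W$ is unbounded.*

*Proof* Let $\xi_0\in C^{*0}$ belong to none of the ranges. Choose a norm compact, convex, symmetric set $B\subseteq Y$ with dense linear span. Put
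$$X=\mathbb R\times Y,\qquad K=[0,\infty)\times B,\qquad L(s,u)=s.$$
With $Pu=u-\xi_0(u)e$, define
$$F\big((s,u),(s',u')\big)=sPu'-s'Pu.$$
The weak and norm topologies agree on $K$, and $F$ is continuous, bilinear and skew-symmetric. Hence Assumption 2 holds.

For $\xi\in C^{*0}$ we have $\xi\circ P=\xi-\xi_0$. Thus $S^P_{\xi_0}=K$, and $S^P_W=K$ is unbounded. If $\xi\ne\xi_0$, then $\xi-\xi_0$ is negative at some $u'\in B$. Testing with $(0,u')$ shows that $S^P_\xi\subseteq\{0\}\times B$. Since $(0,0)$ belongs to every $S^P_\xi$, we obtain
$$(0,0)\in S_\gamma\subseteq\{0\}\times B\qquad\forall\gamma\in\Gamma.\qquad\square$$

In particular, no proper subset of the constant weights is a valid test. For $Y=\mathbb R^m$ with $m\ge3$, no countable family of Lipschitz loops is valid either, since such loops cannot cover a base of dimension $m-1\ge2$.

The next two examples show that (M) is strictly weaker than pseudomonotonicity, and that (A1) cannot be omitted. In both, $C=\mathbb R^2_+$ and $e=(1,1)$.

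*Example 2* Let $X=K=\mathbb R^2$, $J(x_1,x_2)=(-x_2,x_1)$, $b_1=0$ and $b_2\in\mathbb R^2$. Put
$$F_i(x,y)=\big\langle(I+2(x_1-x_2)J)(x-b_i),\,y-x\big\rangle,\qquad i=1,2.$$
Assumption 1 holds. With $b_\xi=\xi_1b_1+\xi_2b_2$, we have $S^P_\xi=\{b_\xi\}$ and $g_\xi(y,b_\xi)=-|y-b_\xi|^2$. Thus (M) holds. But $F_1(x,y)=F_1(y,x)=1$ for $x=(1,0)$ and $y=(0,1)$, so (P1) fails.

*Example 3* Let $X=K=\ell^2$ and $F(x,y)=h(y)-h(x)$, where
$$h(x)=\Big(\tfrac12\sum_kx_k^2/k^2,\ \sum_kx_k/k\Big).$$
Conditions (A2), (A3), (U) and (M) hold. A point of $S^P_\xi$ must satisfy $\xi_1x_k=-\xi_2k$ for all $k$. Hence $S^P_W=\{0\}$, whereas $S^P_\xi=\emptyset$ whenever $\xi_2>0$.

## Approximation analysis

Theorem 3 locates solutions through the values of $p$. We now replace spherical shells by small cubes and recover the positions of the solutions as well.

Let $|\cdot|_\infty$ be the maximum norm on $\mathbb R^n$. For $j=0,\dots,n$, put
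$$\phi_j(u)=\max_{1\le i\le n}\operatorname{dist}\Big(u_i-\frac j{n+1},\,\mathbb Z\Big).$$
This is the $|\cdot|_\infty$-distance from $u$ to the lattice $\Lambda_j=\mathbb Z^n+\frac j{n+1}(1,\dots,1)$.

**Theorem 6** *Let Assumption 1 and (M) hold, and let $C^{*0}$ be metrizable. Fix a loop $\gamma$ of period $1$ onto $C^{*0}$. For $\varepsilon>0$, define the weights*
$$w_j(x)=\gamma\big(2(n+1)\,\phi_j(Lx/\varepsilon)\big),\qquad j=0,\dots,n,$$
*which do not depend on $F$, and put $S^\varepsilon=\bigcup_{j=0}^nS_{w_j}$. Then $S^\varepsilon\subseteq S^P_W$, and for every $a\in S^P_W$ there is $x\in S^\varepsilon$ with*
$$|Lx-La|_\infty\le\varepsilon.$$
*In particular, if $X=\mathbb R^n$, $L$ is the identity and $S^P_W\ne\emptyset$, then the Hausdorff distance between $S^\varepsilon$ and $S^P_W$ in the maximum norm is at most $\varepsilon$. The set $S^P_W$ need not be bounded.*

*Proof* The inclusion holds for all weights. Let $a\in S^P_W$. By Lemma 2(iii) and (M), $a\in S^D_\xi$ for some $\xi$. Put $u=La/\varepsilon$.

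For fixed $i$, the inequality
$$\operatorname{dist}\Big(u_i-\frac j{n+1},\,\mathbb Z\Big)>\frac n{2(n+1)}$$
places $u_i-j/(n+1)$, modulo $1$, in an open arc of length $1/(n+1)$. It therefore holds for at most one $j\in\{0,\dots,n\}$. There are only $n$ coordinates, so for some $j$ and some $c\in\Lambda_j$,
$$|u-c|_\infty\le\frac n{2(n+1)}.$$

Choose $s\in[n,n+1]$ with $\gamma(s)=\xi$, and set
$$\rho=\frac s{2(n+1)},\qquad D=\{\varepsilon u':|u'-c|_\infty\le\rho\}.$$
Then $La\in D$. Since $\rho\le1/2$, we have $\phi_j(Lx/\varepsilon)=\rho$ whenever $Lx\in\partial D$. At these points $w_j(x)=\gamma(s)=\xi$.

Theorem 1 gives $x\in S_{w_j}\cap K(D)$. The diameter of $D$ in the maximum norm is $2\rho\varepsilon\le\varepsilon$, which completes the proof. □

In infinite dimensions, any finite set of continuous linear functionals can be appended to $L$ without affecting (A1), at the cost of increasing $n$. Theorem 6 then approximates the solution set with respect to those functionals.

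## Conclusions

Under Assumption 1 and (M), and in particular in the pseudomonotone setting of Assumption 2, every family of periodic weights covering the base characterizes nonemptiness and boundedness of the solution set of (GWVEP). For separable Banach image spaces, no other family of loops does so for all such problems. When the base is metrizable, one linear scalarization decides both properties, and in $\mathbb R^n$ the whole solution set is approximated by $n+1$ linear scalarizations.

The resulting scalar problems are generally not pseudomonotone, and we make no claim about the cost of solving them. We do not know whether the number $n+1$ in Theorem 6 can be lowered for $n\ge2$.
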